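# How Many Bits Does Long Memory Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model carries the past in a state of fixed size. For series with power-law memory, the required size is understood when the state is a real vector updated linearly. Such results ignore precision and do not constrain nonlinear models. We determine the memory needed by the best forecaster of any kind. For fractional ARIMA processes and fractional Gaussian noise, the least number of states that achieves excess squared error $\varepsilon$ is $\exp\{(1/(24\pi^2)+o(1))\ln^3(1/\varepsilon)\}$. The constant depends neither on the memory parameter nor on the short-range dynamics. The lower bound covers nonlinear, time-varying and randomized forecasters. It is attained by a linear recurrent network whose fixed-point units run at different clock rates.

## 1 Introduction

Recurrent networks and state-space models forecast a sequence from a bounded summary of its history. Long memory processes are a natural test of this design, because their optimal forecast gives polynomially decaying weight to the whole past (Granger & Joyeux, 1980; Hosking, 1981). Li et al. (2021) showed that slow decay is costly for linear recurrent networks. More recently, Song (2026) gave sharp bounds on the dimension of a linear state for forecasting with power-law weights.

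A count of linear modes leaves the basic question open. A nonlinear update might pack several modes into one unit, and many modes might need only a few digits. How much must *any* algorithm remember in order to forecast a long memory process? The question makes sense for all architectures once memory is measured in bits.

Known tools leave a wide gap. Let $L=\ln(1/\varepsilon)$, where $\varepsilon$ is the permitted excess risk. Writing down a single accurate forecast takes $\Omega(L)$ bits, and to our knowledge no better lower bound was available for unrestricted forecasters. In the other direction, a power law is well approximated by $O(L^2)$ exponentials (Beylkin & Monzón, 2010). Storing each with $O(L)$ digits gives $O(L^3)$ bits.

We close this gap and identify the leading constant. Suppose that the optimal weights follow a smooth power law, and that discarding the lags beyond $\tau$ costs excess risk of order $\tau^{-\kappa}$. Then the logarithm of the least number of states is

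$$\Big(\frac{1}{24\pi^2\kappa}+o(1)\Big)\ln^3\frac1\varepsilon .$$

The standard long memory models have $\kappa=1$.

Our contributions are as follows.

- We bound the memory of an arbitrary forecaster of a linear process from below by a log-determinant.
- We evaluate this bound for power-law weights. The result applies to gated networks, selective state-space models and bounded attention caches of finite precision.
- We construct a multirate recurrent network that matches the bound, including its constant.
- We verify our assumptions for fractional ARIMA, fractional Gaussian noise and algebraic autoregressions. We also show that irregular weights of the same magnitude can require polynomially many bits.

### 1.1 Related Work

**State dimension of recurrent models.** The closest work is Song (2026), whose sharp state bound concerns linear recurrences and weights $cj^{-\alpha}$ with $\alpha>1$. Section 4.2 determines the memory of unrestricted forecasters for these weights. Wang et al. (2024) extend the curse of memory of Li et al. (2021) to stable approximation by nonlinear networks. Dvijotham et al. (2024) implement a fractional filter over $n$ steps with $O(\log^2 n)$ real buffers.

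**Prediction with bounded memory.** Sharan et al. (2018) bound the context length needed to predict hidden Markov models. Feng & Meng (2026) show that positive two-state models need $\Theta(L)$ bits. Jelassi et al. (2024) prove bit lower bounds for copying, and Cohen & Strauss (2003) study the space needed for multiplicative approximation of decaying sums.

**Information between past and future.** Predictive information (Bialek et al., 2001) has been used to bound state size from below (Chen et al., 2025). For our processes it is at most logarithmic in the horizon, far below the true requirement. Creutzig et al. (2009) study lossy compression of the past in linear systems. Our Theorem 1 is a rate-distortion argument with side information, in the tradition of Wyner & Ziv (1976).

**Multirate filters and roundoff.** Units with different clock rates appear in the Clockwork RNN (Koutník et al., 2014). Geometric decompositions of a kernel underlie fast convolution (Lubich & Schädle, 2002). Mullis & Roberts (1976) allocate word lengths to the state variables of a fixed-point filter. Our network combines these ideas with the use of Zolotarev's rational functions to bound singular values (Beckermann & Townsend, 2017).

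## 2 Memory Requirement of Recurrent Forecasters

### 2.1 Background

Write $\|\xi\|_2=(E\xi^2)^{1/2}$ and $L=\ln(1/\varepsilon)$. Positive constants $c,C$ depend only on the process and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$.

**Assumption 1.** (i) The innovations $\{\eta_t\}_{t\in\mathbb Z}$ are i.i.d. with mean zero, unit variance and $Ee^{c|\eta_t|}<\infty$. They have a density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''$ bounded. (ii) The observed process satisfies

$$X_t=\sum_{k\ge0}\psi_k\eta_{t-k}=\sum_{j\ge1}a_jX_{t-j}+\eta_t,$$

where $\psi_0=1$ and both series converge in mean square.

Gaussian and logistic innovations satisfy (i). The Bayes forecast is $X_t^*=\sum_{j\ge1}a_jX_{t-j}$, and its risk is one. The part of $X^*_\tau$ contributed by the observations up to time zero is

$$G_\tau=\sum_{i\ge0}a_{\tau+i}X_{-i},\qquad \tau\ge1 .$$

Let $\psi(z)=\sum_k\psi_kz^k$. The next assumption says that the weights follow a smooth power law.

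**Assumption 2.** There are $d\in(-\frac12,\frac12)$, $\alpha\ge1+d$ and $x_0\in(0,1]$ such that (i) $|\psi(z)|\asymp|1-z|^{-d}$ on the open unit disc, and (ii) for a fixed choice of sign,

$$a_j=\pm\int_0^{x_0}e^{-jx}\mu(x)\,dx+r_j,\qquad \mu(x)\asymp x^{\alpha-1},\qquad |r_j|\le Ce^{-x_0j}.$$

We call $\kappa=2\alpha-1-2d\ge1$ the *truncation exponent*. Lemmas 1 and 2 in the appendix imply that $EG_\tau^2\asymp\tau^{-\kappa}$ for large $\tau$.

### 2.2 Finite-State Forecaster

**Definition 1.** An *$M$-state forecaster* has states $S_t\in\{1,\dots,M\}$, a fixed initial state $S_0$, and measurable rules

$$\hat X_t=\Psi_t(S_{t-1},U),\qquad S_t=\Phi_t(S_{t-1},X_t,U),\qquad t\ge1,$$

where $U$ is a random element independent of the process. Its excess risk at time $t$ is

$$R_t=E(\hat X_t-X_t)^2-1=E(\hat X_t-X_t^*)^2 .$$

Only the state carried between steps is charged. The rules may depend on the law of the process and may use unlimited computation.

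**Definition 2.** $\mathrm{Mem}(\varepsilon)$ is the least value of $\ln M$ among forecasters with $\limsup_n n^{-1}\sum_{t\le n}R_t\le\varepsilon$.

The corresponding number of bits is $\mathrm{Mem}(\varepsilon)/\ln 2$.

### 2.3 Memory Requirement of Finite-State Forecasters

Although the loss looks only one step ahead, the present state must supply the contribution of the past to every later forecast. Our first theorem makes this quantitative.

**Theorem 1.** *Let Assumption 1 hold. Let $\tau_1,\dots,\tau_N$ be distinct positive integers with maximum $T$, and let $\Sigma$ be the covariance matrix of $(G_{\tau_1},\dots,G_{\tau_N})$. If an $M$-state forecaster has $n^{-1}\sum_{t\le n}R_t\le\varepsilon$ for some $n\ge2T$, then*

$$\ln M\ge\frac12\ln\det\Big(I+\frac\Sigma\varepsilon\Big)-CN-C\sum_{\tau\le T}EG_\tau^2 .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon$ be sufficiently small. If an $M$-state forecaster has $n^{-1}\sum_{t\le n}R_t\le\varepsilon$ for some $n\ge2\varepsilon^{-1/\kappa}$, then*

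$$\ln M\ge\frac{L^3}{24\pi^2\kappa}-CL^2\ln L .\tag{1}$$

All proofs are in the appendix. For Theorem 2, total positivity reduces the determinant to a Cauchy determinant in the square roots of the lags. We then choose about $L^2/(4\pi^2\kappa)$ lags, with the $r$-th largest near $\exp\{(L-2\pi\sqrt{\kappa r})/\kappa\}$.

The bound translates directly into a requirement on network width.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that a recurrent model with $q$ state units attains the stated risk. Its update and readout may be arbitrary.*

*(a) If each unit is stored in $p$ bits, then $qp\ln2$ is at least the right side of (1).*

*(b) Suppose instead that each unit is real with second moment at most one, and that independent $N(0,\sigma^2)$ noise is then added to it after every update. Then $\frac q2\ln(1+\sigma^{-2})$ is at least the right side of (1).*

At a fixed precision or noise level, every architecture therefore needs width $\Omega(L^3)$, although $O(L^2)$ exact linear units suffice.

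## 3 Memory-Optimal Recurrent Networks

Rounding every unit at every step is wasteful, since a slow unit then needs extra digits to absorb many rounding errors. Our network updates slow units rarely and stores them in principal component coordinates. Assumptions 1 and 2 are in force throughout this section.

### 3.1 Decomposition into Bands

Let $F_t(x)=\sum_{i\ge0}e^{-ix}X_{t-i}$. By Lemma 1,

$$X^*_{t+1}=\pm\int_0^{x_0}e^{-x}F_t(x)\mu(x)\,dx+\sum_{j\ge1}r_jX_{t+1-j}.\tag{2}$$

Set

$$W=\lceil e^{\sqrt L}\rceil,\qquad K=\Big\lceil\frac{L}{\kappa\ln W}\Big\rceil+1,\qquad\delta=\sqrt\varepsilon\,W^{-3}.$$

Let $Q$ clip a number to $[-W,W]$ and round it toward zero to a multiple of $\varepsilon^4$.

The last sum in (2) is computed from a buffer holding the latest $\lceil L/x_0\rceil$ values $Q(X_t)$. The part of the integral with $x\le W^{-K}$ is discarded. The rest is divided into the bands $(W^{-k-1},W^{-k}]\cap(0,x_0)$ for $0\le k<K$, and each band is assigned one cell. A shared counter stores $t$ modulo $W^{K-1}$. All registers start at zero.

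### 3.2 Multirate Cell

Cell $k$ works on blocks of length $b=W^k$. Let $\nu$ be the image of the measure $\mu(x)dx$ on its band under the map $y=bx$, so that $\nu$ lives on $[1/W,1]$.

Let $\mathcal H$ be the Sobolev space on $[0,\infty)$ with norm

$$\|Z\|_{\mathcal H}^2=\int_0^\infty\big(Z(s)^2+Z'(s)^2\big)e^{s/W}ds .$$

Define the shift $(\mathcal TZ)(s)=Z(s+1)$ and the operator $\mathcal O:L^2(\nu)\to\mathcal H$ given by

$$(\mathcal Of)(s)=\int e^{-sy}f(y)\,\nu(dy).$$

**Exact recursion.** For $m\ge0$ and $0\le\ell\le b$, put

$$f_m(y)=F_{mb}(y/b),\qquad Z_m=\mathcal Of_m,\qquad p_{m,\ell}(y)=\sum_{i=1}^{\ell}e^{iy/b}X_{mb+i}.$$

Then $F_{mb+\ell}(y/b)=e^{-\ell y/b}\big(f_m(y)+p_{m,\ell}(y)\big)$, and hence

$$Z_{m+1}=\mathcal T(Z_m+\mathcal Op_{m,b}).\tag{3}$$

At time $t=mb+\ell$ with $\ell<b$, the band contributes exactly $(Z_m+\mathcal Op_{m,\ell})\big(\frac{\ell+1}b\big)$ to the integral in (2).

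**Fast units.** Within a block, the cell maintains the accumulators

$$P_j=\sum_{i=1}^\ell Q\big((i/b)^jX_{mb+i}\big),\qquad 0\le j<\lceil L\rceil .$$

They define the polynomial $\hat p_{m,\ell}(y)=\sum_jP_jy^j/j!$. They are reset at the end of the block.

**Slow units.** The sequence $\{Z_m\}$ is stationary. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of its covariance operator in $\mathcal H$, with orthonormal eigenvectors $v_i$. The quantizer $\Pi$ clips each coordinate $\langle Z,v_i\rangle_{\mathcal H}$ to $[-W\sigma_i,W\sigma_i]$, rounds it toward zero to a multiple of $\delta$, and discards the component orthogonal to all $v_i$. Only the finitely many coordinates with $W\sigma_i\ge\delta$ can be nonzero, and these are the slow units.

The update and output of the cell are

$$\hat Z_{m+1}=\Pi\,\mathcal T(\hat Z_m+\mathcal O\hat p_{m,b}),\qquad (\hat Z_m+\mathcal O\hat p_{m,\ell})\Big(\frac{\ell+1}b\Big).\tag{4}$$

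In coordinates, the update is a fixed matrix multiplication followed by clipping and rounding. The forecast is obtained from (2) by summing the outputs of the cells, with the sign $\pm$, and adding the buffer term.

**Theorem 3.** *For sufficiently small $\varepsilon$, this network is a deterministic, time-invariant $M$-state forecaster with*

$$\ln M\le\frac{L^3}{24\pi^2\kappa}+CL^{5/2},\qquad R_t\le\frac\varepsilon2+e^{C\sqrt L}\,t^{-\kappa}\quad\text{for all }t\ge1 .$$

Theorems 2 and 3 together give the main result.

**Corollary 2.** *Under Assumptions 1 and 2, as $\varepsilon\to0$,*

$$\mathrm{Mem}(\varepsilon)=\frac{\ln^3(1/\varepsilon)}{24\pi^2\kappa}+O\big(\ln^{5/2}(1/\varepsilon)\big).$$

*Over a horizon of $n$ steps, cumulative excess risk $n^{o(1)}$ is attainable with $\ln M=(1/(24\pi^2\kappa)+o(1))\ln^3n$, and with no smaller constant.*

Equivalently, the best long-run excess risk with $B$ bits is $\exp\{-(1+o(1))(24\pi^2\kappa B\ln2)^{1/3}\}$.

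## 4 Examples

The innovations in this section satisfy Assumption 1(i).

### 4.1 Long Memory Processes

A fractional ARIMA process has $\psi(z)=(1-z)^{-d}\theta(z)/\phi(z)$. Here $\phi$ and $\theta$ are real polynomials with constant term one and no zeros in the closed unit disc. Fractional Gaussian noise (Mandelbrot & Van Ness, 1968) is the increment sequence of fractional Brownian motion with Hurst index $d+\frac12$. We scale it to unit innovation variance.

**Proposition 1.** *For $0<|d|<\frac12$, both processes satisfy Assumptions 1 and 2 with $\kappa=1$. Hence $\mathrm{Mem}(\varepsilon)\sim L^3/(24\pi^2)$.*

The leading term is thus the same for weak and strong long memory, and also for antipersistent series with $d<0$.

### 4.2 Short Memory Processes

Let $\alpha>1$ and $0<c_0\sum_{j\ge1}j^{-\alpha}<1$. The next two autoregressions have weights of identical magnitude. The Rudin–Shapiro signs $s_j=\pm1$ satisfy $|\sum_{j=1}^ms_jz^j|\le C\sqrt m$ for all $m$ and all $|z|=1$ (Rudin, 1959).

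**Proposition 2.** *(a) If $a_j=c_0j^{-\alpha}$, then $\mathrm{Mem}(\varepsilon)\sim L^3/(24\pi^2(2\alpha-1))$.*

*(b) If $a_j=c_0s_jj^{-\alpha}$, then $\mathrm{Mem}(\varepsilon)\ge c\,\varepsilon^{-1/(2\alpha-1)}$ for small $\varepsilon$.*

In both cases $EG_\tau^2\asymp\tau^{1-2\alpha}$, and inequality (7) below shows that the mutual information between past and future is finite. The decay rate of the weights therefore does not determine the memory requirement, even when predictive information is bounded. In particular, some smoothness condition such as Assumption 2(ii) is necessary.

## 5 Conclusion

We have determined, to leading order, the number of bits needed to forecast processes with smooth power-law memory. The requirement is cubic in $\ln(1/\varepsilon)$. No gating, attention or randomization improves on the constant attained by a quantized multirate linear network.

The result is asymptotic, and the lower-order terms can dominate at moderate accuracy. The second-order term remains open, as our bounds place it between $-CL^2\ln L$ and $CL^{5/2}$. It would also be interesting to treat multivariate series, and to learn whether gradient training can find a memory-optimal network.

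## A Detailed Theoretical Results

### A.1 Preliminaries

Besides textbook facts, we use three published results.

**Entropy inequality** (Zamir & Feder, 1993). If a finite vector $\eta$ has independent coordinates, each of differential entropy $h_0$, and $A$ has $k$ linearly independent rows, then $h(A\eta)\ge kh_0+\frac12\ln\det AA^\top$. The inequality extends to infinite square-summable rows by truncation, since adding an independent vector cannot lower entropy.

**Product inequality** (Horn, 1950). The singular values of compact operators satisfy $\prod_{i\le n}s_i(AB)\le\prod_{i\le n}s_i(A)s_i(B)$.

**Zolotarev's bound** (Beckermann & Townsend, 2017, Section 3). For $0<w_-<w_+$ and $n\ge0$, there are $w_1,\dots,w_n>0$ such that $\rho(w)=\prod_i\frac{w-w_i}{w+w_i}$ satisfies

$$\max_{[w_-,w_+]}|\rho|\le2\exp\Big(-\frac{\pi^2n}{2\ln(4w_+/w_-)}\Big).\tag{5}$$

We identify the closed linear span of the innovations with the functions in $L^2$ of the unit circle that have real Fourier coefficients, through the isometry $\eta_{-n}\mapsto\zeta^n$. It sends $X_{-i}$ to $\zeta^i\psi(\zeta)$ and $F_0(x)$ to $\psi(\zeta)/(1-e^{-x}\zeta)$.

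By Assumption 1(i), there is $\lambda_0>0$ with $Ee^{\lambda\eta_t}\le e^{C\lambda^2}$ for $|\lambda|\le\lambda_0$. Every unit-variance element $\xi$ of the span therefore has $Ee^{\lambda_0|\xi|}\le C$, and so

$$E(|\xi|-u)_+^2\le Ce^{-\lambda_0u},\qquad u\ge0 .\tag{6}$$

**Lemma 1.** *Let $X_t=\sum_k\psi_k\eta_{t-k}$, and let Assumption 2 hold. Then $\|F_t(x)\|_2\le C\min(x,1)^{-1/2-d}$. The series defining $G_\tau$ converges in mean square, and*

$$G_\tau=\pm\int_0^{x_0}e^{-\tau x}F_0(x)\mu(x)\,dx+\sum_{i\ge0}r_{\tau+i}X_{-i},\qquad\|G_\tau\|_2\le C\tau^{-\kappa/2}.$$

*Proof.* For $x\le1$, the isometry gives

$$\|F_t(x)\|_2^2\le C\int_0^\pi\frac{\omega^{-2d}}{x^2+\omega^2}\,d\omega\le Cx^{-1-2d}.$$

For $x\ge1$, use the triangle inequality. It follows that $\|F_t(x)\|_2\,\mu(x)\le Cx^{\kappa/2-1}$ on $(0,x_0)$, which is integrable.

Next, $\sum_{i<n}e^{-ix}X_{-i}=F_0(x)-e^{-nx}F_{-n}(x)$. Integrate against $e^{-\tau x}\mu(x)dx$ and let $n\to\infty$. Dominated convergence gives the representation. The norm bound follows from $\int_0^\infty e^{-\tau x}x^{\kappa/2-1}dx=\Gamma(\kappa/2)\tau^{-\kappa/2}$. ∎

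### A.2 Proof of Theorem 1

Average over the $n-T+1\ge n/2$ times $t_0\in\{0,\dots,n-T\}$. For one of them, $\sum_aR_{t_0+\tau_a}\le2N\varepsilon$. Since the process is stationary, we may relabel this time as zero. Let $S$ be the state at that time, and put $Y=(X_1,\dots,X_T)$ and $G=(G_{\tau_a})_a$.

For $\tau\le T$, the variable $\hat X_\tau-\sum_{j<\tau}a_jX_{\tau-j}$ is a function of $(S,Y,U)$. It differs from $G_\tau$ by $\hat X_\tau-X_\tau^*$. Thus $(S,Y,U)$ determines a vector $\hat G$ with $E\|G-\hat G\|^2\le2N\varepsilon$.

*Information needed.* Let $\gamma_1,\dots,\gamma_k$ be the eigenvalues of $\Sigma$ that exceed $\varepsilon$. If $k=0$, the theorem is trivial. Otherwise let $G'\in\mathbb R^k$ hold the corresponding principal components of $G$. It is a linear image of the innovations, whose entropy $h_0=EV(\eta_0)$ is finite. Shannon's rate-distortion lower bound and the entropy inequality give

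$$\begin{aligned}I(G;S,Y,U)&\ge h(G')-\frac k2\ln\frac{4\pi eN\varepsilon}{k}\\&\ge\frac12\sum_{i\le k}\ln\frac{\gamma_i}\varepsilon-CN\;\ge\;\frac12\ln\det\Big(I+\frac\Sigma\varepsilon\Big)-CN .\end{aligned}$$

Here we used $k\ln(N/k)\le N$ and $\ln(1+u)\le\ln2+\max(0,\ln u)$.

*Information available.* Since $U$ is independent of $(G,Y)$,

$$I(G;S,Y,U)=I(G;Y)+I(G;S\mid Y,U)\le I(X_{\le0};Y)+\ln M .$$

The variables $X_\tau-\sum_{j<\tau}a_jX_{\tau-j}=\eta_\tau+G_\tau$, for $\tau\le T$, are an invertible linear image of $Y$. Given $X_{\le0}$, they are independent shifts of the innovation law. Mutual information is at most the expected divergence of the conditional law from any fixed law. Taking that law to be the law of $(\eta_1,\dots,\eta_T)$ gives

$$I(X_{\le0};Y)\le\sum_{\tau\le T}E\big[V(\eta_\tau+G_\tau)-V(\eta_\tau)\big]\le\frac{\|V''\|_\infty}2\sum_{\tau\le T}EG_\tau^2 .\tag{7}$$

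The linear term of the Taylor expansion vanishes because $G_\tau$ is centered and independent of $\eta_\tau$. Comparing the two bounds on $I(G;S,Y,U)$ proves the theorem. ∎

### A.3 Proof of Theorem 2

The function $\psi$ is positive on $[0,1)$, because it is real there, has no zeros, and equals one at the origin. Extend $\mu$ to $[x_0,\infty)$ by $\mu(x)=x^{(\kappa-1)/2}/\psi(e^{-x})$. Since $\alpha-1-d=(\kappa-1)/2$, we have

$$\chi(x):=\mu(x)\psi(e^{-x})\asymp x^{(\kappa-1)/2}\qquad\text{on }(0,\infty).$$

Put $\tilde G_\tau=\int_0^\infty e^{-\tau x}F_0(x)\mu(x)\,dx$. By Lemma 1,

$$\|G_\tau\mp\tilde G_\tau\|_2\le Ce^{-x_0\tau}.\tag{8}$$

Let $g(v)=\ln\coth(v/4)=2\sum_{j\text{ odd}}e^{-jv/2}/j$ for $v>0$. This function is positive and decreasing, and $\int_0^\infty g=\pi^2/2$.

**Lemma 2.** *Let $\tau_1,\dots,\tau_N$ be distinct positive integers, and put $t_a=\tau_a+N$ and $u_a=\ln t_a$. The covariance matrix $\tilde\Sigma$ of $(\tilde G_{\tau_a})_a$ satisfies*

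$$\ln\det\tilde\Sigma\ge-\kappa\sum_au_a-2\sum_{a<a'}g(|u_a-u_{a'}|)-CN .$$

*Proof. Step 1: projection.* Let $\tilde\eta_n$ correspond under the isometry to $\zeta^n\psi(\zeta)/\overline{\psi(\zeta)}$. These variables are orthonormal, and $EX_{-i}\tilde\eta_n=\psi_{i-n}$, where $\psi_k=0$ for $k<0$. For $n\ge0$ it follows that

$$EF_0(x)\tilde\eta_n=e^{-nx}\psi(e^{-x}),\qquad E\tilde G_\tau\tilde\eta_n=\int_0^\infty e^{-(\tau+n)x}\chi(x)\,dx .$$

Bessel's inequality, summed over $n\ge0$, gives $\tilde\Sigma\succeq\Sigma'$, where

$$\Sigma'_{aa'}=\iint\frac{e^{-\tau_ax-\tau_{a'}y}\,\chi(x)\chi(y)}{1-e^{-x-y}}\,dx\,dy .$$

*Step 2: total positivity.* Two applications of the integral Cauchy–Binet formula (Karlin, 1968) give

$$\det\Sigma'=\iint\det[e^{-\tau_ax_i}]\,\det[e^{-\tau_ay_j}]\,\det\Big[\frac1{1-e^{-x_i-y_j}}\Big]\prod_i\chi(x_i)\chi(y_i)\,dx\,dy .$$

The integral is over $x_1<\dots<x_N$ and $y_1<\dots<y_N$. The first two determinants are generalized Vandermonde determinants of the same constant sign, so their product is positive. By Cauchy's formula, the third equals

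$$\frac{\prod_{i<j}(e^{-x_i}-e^{-x_j})(e^{-y_i}-e^{-y_j})}{\prod_{i,j}(1-e^{-x_i-y_j})}\ \ge\ e^{-N\sum_i(x_i+y_i)}\det\Big[\frac1{x_i+y_j}\Big]>0 .$$

The inequality uses $e^{-x_i}-e^{-x_j}\ge(x_j-x_i)e^{-x_j}$ and $1-e^{-u}\le u$. Insert the lower bound on $\chi$ and apply Cauchy–Binet in reverse. This gives $\det\Sigma'\ge c^N\det\Sigma''$, where

$$\Sigma''_{aa'}=\iint e^{-t_ax-t_{a'}y}\,\frac{(xy)^{(\kappa-1)/2}}{x+y}\,dx\,dy .$$

*Step 3: comparison with a Cauchy matrix.* The identity $\int_{\mathbb R}e^{i\omega v}\operatorname{sech}(\pi\omega)\,d\omega=\operatorname{sech}(v/2)$ gives

$$\frac{\sqrt{xy}}{x+y}=\frac12\int_{\mathbb R}(x/y)^{i\omega}\operatorname{sech}(\pi\omega)\,d\omega .$$

Integrating over $x$ and $y$, we obtain

$$\Sigma''_{aa'}=\frac{(t_at_{a'})^{-\kappa/2}}2\int_{\mathbb R}e^{i\omega(u_{a'}-u_a)}\,\big|\Gamma(\tfrac\kappa2+i\omega)\big|^2\operatorname{sech}(\pi\omega)\,d\omega .$$

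By Stirling's formula, $|\Gamma(\frac\kappa2+i\omega)|^2\asymp(1+|\omega|)^{\kappa-1}e^{-\pi|\omega|}$. Since $\kappa\ge1$, the weight in the integral is at least $c\operatorname{sech}(2\pi\omega)$. Therefore

$$\Sigma''\succeq c\,\Big[(t_at_{a'})^{-\kappa/2}\operatorname{sech}\frac{u_a-u_{a'}}4\Big]_{a,a'} .$$

Finally, $\operatorname{sech}\frac{u_a-u_{a'}}4=2(t_at_{a'})^{1/4}/(\sqrt{t_a}+\sqrt{t_{a'}})$. By Cauchy's formula, the matrix with these entries has determinant $\prod_{a<a'}\tanh^2\frac{u_a-u_{a'}}4$. The determinant is monotone on positive semidefinite matrices, so the lemma follows. ∎

**Choice of lags.** Let $N=\lfloor(L-4\kappa\ln L)^2/(4\pi^2\kappa)\rfloor$. For $1\le r\le N$, set

$$\bar u_r=\frac{L-2\pi\sqrt{\kappa r}}\kappa,\qquad t_r=\lceil e^{\bar u_r}\rceil,\qquad\tau_r=t_r-N .$$

Then $\bar u_r\ge4\ln L$, so $u_r=\ln t_r$ lies in $[\bar u_r,\bar u_r+L^{-4}]$. For $r'<r$, we have $\sqrt r-\sqrt{r'}\ge(r-r')/(2\sqrt r)$ and $\pi/\sqrt{\kappa r}\ge1/L$. Hence

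$$u_{r'}-u_r\ge(r-r')h_r,\qquad h_r:=(1-L^{-3})\frac\pi{\sqrt{\kappa r}} .$$

In particular, the lags are distinct. For large $L$ they lie in $[L^4/2,\varepsilon^{-1/\kappa}]$. Since $g$ is decreasing,

$$\sum_{r'<r}g(u_{r'}-u_r)\le\sum_{j\ge1}g(jh_r)\le\frac{\pi^2}{2h_r}\le\frac\pi2\sqrt{\kappa r}+1 .$$

By (8) and $\tau_r\ge L^4/2$, we have $\tilde\Sigma\preceq2(\Sigma+\varepsilon I)$. By Lemma 1, $\sum_{\tau\le T}EG_\tau^2\le CL$. Theorem 1 and Lemma 2 now yield

$$\begin{aligned}\ln M&\ge\sum_{r\le N}\Big(\frac{L-\kappa u_r}2-\frac\pi2\sqrt{\kappa r}\Big)-CL^2\\&\ge\frac\pi2\sum_{r\le N}\sqrt{\kappa r}-CL^2\;\ge\;\frac{\pi\sqrt\kappa}3N^{3/2}-CL^2 .\end{aligned}$$

Substituting the value of $N$ gives (1). ∎

### A.4 Proof of Corollary 1

Part (a) is the case $M=2^{qp}$.

For part (b), the number of states entered the proofs only through $I(G;S\mid Y,U)\le\ln M$. Include in $U$ all the state noise except that added at the chosen time $t_0$. The state $S$ is then the output of $q$ Gaussian channels, each with input power at most one and with noise independent of the channel input, the process and $U$. Thus

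$$I(G;S\mid Y,U)\le I(G,Y,U;S)\le\frac q2\ln(1+\sigma^{-2}).\qquad∎$$

### A.5 Proof of Theorem 3

Throughout, $L$ is large. Note that $K=O(\sqrt L)$, that $W$ exceeds every fixed power of $L$, and that every fixed power of $W$ is $\varepsilon^{-o(1)}$. Also $b\le W\varepsilon^{-1/\kappa}\le\varepsilon^{-2}$.

The definition of $\mathcal H$ and the identity $Z(s)^2=-2\int_s^\infty ZZ'$ give

$$\|\mathcal T\|\le e^{-1/(2W)},\qquad\sup_s|Z(s)|\le\|Z\|_{\mathcal H}.\tag{9}$$

Fix a cell, and put $\beta=\pi^2/\ln(8W)$ and $\Lambda=W^2b^{-\kappa/2}$.

**Lemma 3.** *We have $E\|Z_m\|_{\mathcal H}^2\le\Lambda^2$. For every $n\ge1$,*

$$\prod_{i\le n}\sigma_i\le\Lambda^ne^{-\beta n^2/2},\qquad\text{and hence}\qquad\sigma_n\le\Lambda e^{-\beta n/2}.$$

*Proof.* Define $\mathcal Cf=\int f(y)f_0(y)\,\nu(dy)$, an operator from $L^2(\nu)$ to the span of the innovations. Since $\langle v,Z_0\rangle_{\mathcal H}=\mathcal C\mathcal O^*v$, the $\sigma_i$ are the singular values of $\mathcal C\mathcal O^*$.

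The total mass $|\nu|$ is at most $Cb^{-\alpha}$. The Hilbert–Schmidt norms satisfy

$$\|\mathcal O\|_{HS}^2=\int\frac{1+y^2}{2y-1/W}\,\nu(dy)\le2W|\nu|,\qquad\|\mathcal C\|_{HS}^2=\int\|f_0(y)\|_2^2\,\nu(dy)\le C(bW)^{1+2d}|\nu| .$$

Thus $\|\mathcal O\|_{HS}\|\mathcal C\|_{HS}\le CW^{3/2}b^{-\kappa/2}\le\Lambda/8$. This proves the first claim.

Let $\rho$ be a function of degree $n$ as in (5). For imaginary $z$ we have $|\rho(-z)|=1$, and

$$\frac1{w+z}=\frac{\rho(w)}{\rho(-z)(w+z)}+\frac{q_z(w)}{\prod_i(w+w_i)},\tag{10}$$

where $q_z$ is a polynomial of degree less than $n$. Indeed, the numerator of $1-\rho(w)/\rho(-z)$ has degree at most $n$ in $w$ and vanishes at $w=-z$.

*The operator $\mathcal O$.* Put $w=y-1/(2W)\in[1/(2W),1]$, and choose $\rho$ for this interval. The Laplace transforms of $e^{s/(2W)}(\mathcal Of)(s)$ and $e^{s/(2W)}(\mathcal Of)'(s)$ at imaginary $z$ are

$$\int\frac{f(y)}{w+z}\,\nu(dy)\qquad\text{and}\qquad-\int\frac{yf(y)}{w+z}\,\nu(dy).$$

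Suppose that $f$ is orthogonal to the $n+1$ functions $w^j/\prod_i(w+w_i)$, $0\le j\le n$. Then the last term of (10) contributes to neither integral, and Plancherel's theorem gives $\|\mathcal Of\|_{\mathcal H}=\|\mathcal O(\rho f)\|_{\mathcal H}$. By the min-max principle and (5),

$$s_{n+2}(\mathcal O)\le2\|\mathcal O\|e^{-\beta n/2}.$$

*The operator $\mathcal C$.* Now put $w=\tanh(y/(2b))$ and $z=(1-\zeta)/(1+\zeta)$. By concavity of $\tanh$, the variable $w$ ranges over an interval whose endpoints have ratio at most $W$. Choose $\rho$ for that interval. For $|\zeta|=1$ and $\zeta\neq-1$, the point $z$ is imaginary. The isometry sends $f_0(y)$ to

$$\frac{\psi(\zeta)}{1-e^{-y/b}\zeta}=\frac{\psi(\zeta)(1+z)}2\cdot\frac{1+w}{w+z}.$$

If $f$ is orthogonal to the $n$ functions $(1+w)w^j/\prod_i(w+w_i)$, $0\le j<n$, then (10) gives $\|\mathcal Cf\|_2=\|\mathcal C(\rho f)\|_2$. Hence

$$s_{n+1}(\mathcal C)\le2\|\mathcal C\|e^{-\beta n/2}.$$

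For every $i\ge1$ we conclude that $s_i(\mathcal O)s_i(\mathcal C)\le4e^{2\beta}\|\mathcal O\|\|\mathcal C\|e^{-\beta i}\le\Lambda e^{-\beta i}$. The product inequality completes the proof. ∎

**Number of states.** Let

$$D=\ln\frac{W\Lambda}\delta=\frac{L-\kappa k\ln W}2+6\ln W ,$$

and let $N$ be the number of indices with $W\sigma_i\ge\delta$. Slow unit $i$ takes at most $3W\sigma_i/\delta$ values. By Lemma 3, the logarithm of the number of joint values is at most

$$N(D+\ln3)-\frac{\beta N^2}2\le\frac{(D+\ln3)_+^2}{2\beta}.$$

Put $L'=L+14\ln W$. Summing over the cells gives at most

$$\frac{\ln(8W)}{8\pi^2}\sum_{k\ge0}(L'-\kappa k\ln W)_+^2\le\frac{\ln(8W)}{8\pi^2}\Big(L'^2+\frac{L'^3}{3\kappa\ln W}\Big)=\frac{L^3}{24\pi^2\kappa}+O(L^{5/2}).$$

Each accumulator is a multiple of $\varepsilon^4$ of magnitude at most $bW$, so it adds $O(L)$ to $\ln M$. There are $O(L^{3/2})$ accumulators. The buffer adds $O(L^2)$ and the counter adds $O(L)$. This proves the bound on $\ln M$. The counter determines $\ell$ in every cell, so the rules are time-invariant.

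**Error of the fast units.** By (6), each application of $Q$ makes an error of norm at most $2\varepsilon^4$. Expanding $e^{iy/b}$ in its power series, we get for $y\in[0,1]$

$$\|\hat p_{m,\ell}(y)-p_{m,\ell}(y)\|_2\le Cb\varepsilon^4+\frac{Cb}{\lceil L\rceil!}\le C\varepsilon^2 .$$

Consequently,

$$E\|\mathcal O(\hat p_{m,\ell}-p_{m,\ell})\|_{\mathcal H}^2\le CW\varepsilon^4\le\delta^2 .\tag{11}$$

**Error of the slow units.** The clipping step of $\Pi$ is the metric projection onto the closed convex set $\mathcal K=\{\sum_iz_iv_i:|z_i|\le W\sigma_i\}$, so it is nonexpansive. By Lemma 3, the squared norm of the subsequent rounding error is at most

$$\sum_i\min(\delta,W\sigma_i)^2\le\delta^2\sum_{i\ge1}\min(1,e^{2D-\beta i})\le\delta^2\,\frac{2D_++1}\beta\le L^2\delta^2 .$$

Thus for all $Z,Z'\in\mathcal H$,

$$\|\Pi Z'-Z\|_{\mathcal H}\le\|Z'-Z\|_{\mathcal H}+\operatorname{dist}(Z,\mathcal K)+L\delta .\tag{12}$$

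Almost surely $Z_m$ lies in the closed span of the $v_i$. Its $i$-th coordinate is a linear form in the innovations with variance $\sigma_i^2$. By (6) and Lemma 3,

$$E\operatorname{dist}(Z_m,\mathcal K)^2\le Ce^{-\lambda_0W}\Lambda^2\le\delta^2 .$$

Let $\Delta_m=(E\|\hat Z_m-Z_m\|_{\mathcal H}^2)^{1/2}$, so that $\Delta_0\le\Lambda$. Comparing (3) with (4), and using (9), (11) and (12), gives

$$\Delta_{m+1}\le e^{-1/(2W)}\Delta_m+(L+2)\delta .$$

Therefore $\Delta_m\le\Lambda e^{-m/(2W)}+4W(L+2)\delta$.

The forecast of $X_t$ uses a block index $m\ge t/b-1$. By (9) and (11), the error in the output of the cell has norm at most

$$\Delta_m+\delta\le\frac{\sqrt\varepsilon}W+2W^2b^{-\kappa/2}e^{-t/(2Wb)}\le\frac{\sqrt\varepsilon}W+CW^{2+\kappa/2}\,t^{-\kappa/2}.$$

**Total error.** By Lemma 1, the discarded part of the integral in (2) has norm at most $CW^{-K\kappa/2}\le C\sqrt{\varepsilon/W}$. The error of the buffer term, including its zero initialization, has norm at most $C\varepsilon+Ce^{-x_0t}$. Adding these to the errors of the $K$ cells gives

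$$\sqrt{R_t}\le\frac{\sqrt\varepsilon}2+e^{C\sqrt L}\,t^{-\kappa/2}.$$

Squaring proves the risk bound. ∎

### A.6 Proof of Corollary 2

For the first claim, apply Theorem 3, and apply Theorem 2 with accuracy $2\varepsilon$ and large $n$.

For the second, Theorem 3 with $\varepsilon=1/n$ gives cumulative excess risk at most $e^{C\sqrt{\ln n}}$. Conversely, if the cumulative excess risk is at most $n^{o(1)}$, put $\varepsilon=n^{-1}\max(2,\sum_{t\le n}R_t)=n^{-1+o(1)}$. Then $n\ge2\varepsilon^{-1/\kappa}$, so Theorem 2 applies. ∎

### A.7 Proof of Proposition 1

Define the weights by $A(z)=1/\psi(z)=1-\sum_ja_jz^j$. We show in each case that $A$ continues analytically to the disc $|z|<e^{x_0}$ slit along $[1,e^{x_0})$, with continuous boundary values away from $1$ and with $|A(z)|\le C|1-z|^d$. Deforming the contour in Cauchy's formula then gives

$$a_j=-\frac1\pi\int_0^{x_0}e^{-jx}\operatorname{Im}A(e^x+i0)\,dx+O(e^{-x_0j}).$$

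If $\operatorname{Im}A(e^x+i0)$ has constant sign and magnitude $\asymp x^d$, then Assumption 2(ii) holds with $\alpha=1+d$, that is, with $\kappa=1$. Given also Assumption 2(i), Lemma 1 shows that the autoregressive series converges in mean square. Comparing coefficients in $A\psi=1$ then gives Assumption 1(ii).

*Fractional ARIMA.* Assumption 2(i) is immediate. Choose $x_0\le1$ so that $\phi\theta$ has no zeros in $|z|\le e^{x_0}$. The continuation is $(1-z)^d\phi(z)/\theta(z)$, and

$$\operatorname{Im}A(e^x+i0)=-\sin(\pi d)\,(e^x-1)^d\,\frac{\phi(e^x)}{\theta(e^x)} .$$

This has the required sign and magnitude.

*Fractional Gaussian noise.* The Wold representation has Gaussian innovations and an outer function $\psi$. For $0<\omega<2\pi$, the spectral density $|\psi(e^{i\omega})|^2$ equals

$$f(\omega)=c_d(1-\cos\omega)\Big[\sum_{k\ge0}(\omega+2\pi k)^{-2-2d}+\sum_{k\ge1}(2\pi k-\omega)^{-2-2d}\Big],\qquad c_d>0 .$$

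The function $(1-z)^d\psi(z)$ is outer, and its boundary modulus is bounded above and away from zero. This gives Assumption 2(i).

The formula for $f$ is analytic off $(-\infty,0]\cup[2\pi,\infty)$ and is invariant under $\omega\mapsto2\pi-\omega$. Moreover, $f(\omega)\sim\frac{c_d}2\omega^{-2d}$ as $\omega\to0$ with $\operatorname{Re}\omega\ge0$. For small $x_0$, therefore, $f$ has no zeros in the rectangle $0\le\operatorname{Re}\omega\le2\pi$, $|\operatorname{Im}\omega|\le x_0$, with the points $0$ and $2\pi$ removed.

Since $\ln f$ is smooth on $(0,2\pi)$, the function $\psi$ extends continuously to the unit circle away from $1$. There it satisfies

$$A(e^{i\omega})=\frac{\psi(e^{-i\omega})}{f(\omega)} .$$

By Morera's theorem, this formula continues $A$ to the slit disc, and it shows that $|A(z)|\le C|1-z|^d$. The upper edge of the slit corresponds to $\omega=-ix$. As $x\to0$,

$$\operatorname{Im}A(e^x+i0)=\psi(e^{-x})\operatorname{Im}\frac1{f(-ix)}\sim-\frac{2\sin(\pi d)}{c_d}\,x^{2d}\,\psi(e^{-x}).$$

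After decreasing $x_0$ if necessary, this has constant sign and magnitude $\asymp x^d$. ∎

### A.8 Proof of Proposition 2

In both cases $\sum_j|a_j|<1$. Hence $|\psi|\asymp1$ on the closed unit disc, and Assumption 1(ii) holds. Put $\kappa=2\alpha-1$.

(a) We have $j^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^1e^{-jx}x^{\alpha-1}dx+O(e^{-j})$. Thus Assumption 2 holds with $d=0$, and Corollary 2 applies.

(b) Because $|\psi|\asymp1$, we have $\operatorname{Var}(\sum_iz_iX_{-i})\asymp\sum_iz_i^2$. In particular, $\sum_\tau EG_\tau^2<\infty$.

Take the lags $N+1,\dots,2N$, and let $H$ be the matrix with entries $a_{\tau+i}$ for $N<\tau\le2N$ and $0\le i<N$. Then $\Sigma\succeq cHH^\top$, and $\operatorname{tr}HH^\top\ge cN^{1-\kappa}$. The norm of a Hankel matrix is at most the supremum of its symbol. Summation by parts and the Rudin–Shapiro bound therefore give

$$\|H\|^2\le\sup_{|z|=1}\Big|\sum_{N<j<3N}a_jz^j\Big|^2\le CN^{-\kappa}.$$

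These two estimates imply that at least $cN$ eigenvalues of $\Sigma$ exceed $cN^{-\kappa}$. Theorem 1, applied with accuracy $2\varepsilon$ and large $n$, yields

$$\mathrm{Mem}(\varepsilon)\ge cN\ln\Big(1+\frac{cN^{-\kappa}}\varepsilon\Big)-CN .$$

Choose $N=\lfloor c_1\varepsilon^{-1/\kappa}\rfloor$ with a sufficiently small constant $c_1$. The right side is then at least $N$. ∎
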